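# Tight Bounds on Re-Planning Time in Decentralized Weapon-Target Assignment with Local Communications

Claude

*Autonomous unpublished manuscript*

Decentralized weapon-target assignment is motivated by the ability to re-plan when some workers (the weapons) are lost. This paper determines how quickly that can be done in the worst case. Success probabilities are assumed to be at most a fixed $p<1$, and information travels only between workers that share a task (a target). Suppose that at most $k$ of $m$ workers are lost and that information then travels $r\le m/6$ hops. The best worst-case ratio of expected cost to optimal cost is shown to be $\exp\Theta(\min\{k,m/r^2\})$ for the integer problem and $\exp\Theta(\min\{k,m/r^2,m^2/r^4\})$ for its convex relaxation, with constants depending only on $p$. Under delays bounded by $B$, a small relative error $\epsilon$ therefore takes time $\Theta(B\min\{m,\sqrt{m}\,\epsilon^{-1/2}\})$ and $\Theta(B\min\{m,\sqrt m\,\epsilon^{-1/4}\})$, respectively, even after a single loss. The lower bounds allow unlimited advance planning, and they apply to the asynchronous primal-dual algorithm of Hendrickson et al. for every choice of its parameters. The matching upper bounds use shared randomness and place no limit on message size or onboard computation.

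## Nomenclature

| Symbol | Meaning |
|---|---|
| $a_{ij}$, $a$ | strength $-\ln(1-Pk_{ij})$ of worker $i$ on task $j$, and its upper bound $-\ln(1-p)$ |
| $B$ | delay bound |
| $\mathrm{Ball}(v,s)$ | workers within $s$ hops of worker $v$ |
| $F$ | random set of frozen workers |
| $\mathcal I_j$ | workers with $a_{ij}>0$ |
| $k$ | bound on the number of lost workers |
| $L_j(\mathbf x)$ | load $\sum_i a_{ij}x_{ij}$ of task $j$ |
| $m$ | bound on the number of workers |
| $Pk_{ij}$ | probability that worker $i$ completes task $j$ |
| $r$ | horizon, in hops |
| $R_0$, $R_1$ | best worst-case ratios for Problems 0 and 1 |
| $V_j$ | value of task $j$ |
| $\mathbf x_{[i]}$ | worker $i$'s block of efforts $(x_{ij})_j$ |
| $\sigma$ | $m/r^2$ |
| $\psi(u)$ | $e^{-u}-1+u$ |

## I. Introduction

The weapon-target assignment (WTA) problem goes back to Manne [1] and is NP-complete [2]. It asks how unreliable workers should be divided among tasks so that the expected value of the uncompleted tasks is smallest. Decentralized methods let the workers make this decision themselves. They include game-theoretic formulations [3] and recent communication-efficient algorithms [4].

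Hendrickson et al. [5] relax WTA to a convex program and solve it with a block-based primal-dual algorithm that tolerates bounded delays. A main motivation is attrition: a "fire and forget" plan cannot respond to the loss of a worker, whereas their algorithm can. Their convergence bounds concern a regularized problem and contain instance-dependent constants. This leaves open how long re-planning must take, and how much a better algorithm could gain.

Such questions are studied in the LOCAL model of distributed computing [6], in which a decision may use only information from within $r$ hops. In that model, packing and covering programs admit relative error $O((\log m)/r)$ for $r\ge\log m$, where $m$ is the size of the network [7], and nearly the same is true of their integer versions [8]. Bernstein, Gupta, and Wang [9] recently obtained small relative error for fractional load balancing on unrelated machines in polylogarithmically many rounds with short messages. The WTA cost, however, is exponential in the loads and so depends on their *additive* error. Loads can be of order $m$, and a relative error of order $(\log m)/r$ then guarantees only a cost ratio of $\exp O((m\log m)/r)$.

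The closest earlier lower bound is that of Feuilloley, Hirvonen, and Suomela [10], who show that locally balancing loads of size $L$ takes $\Omega(L)$ rounds on a path. The construction below uses the same kind of indistinguishability argument. A square root also appears in the lower bound of de Vos et al. [11] for max-min allocation, but there it is caused by limited bandwidth, which plays no role here.

This paper determines the best accuracy attainable with horizon $r$, for success probabilities at most a fixed $p<1$ and communication between workers that share a task. Its contributions are: a) a lower bound that holds even when the whole instance is known in advance and only one worker is lost; b) an algorithm, unrestricted in computation and message size, that matches it with no logarithmic loss; c) the resulting optimal order of the re-planning time for both the integer and the relaxed problem; and d) a proof that, for a growing number $k$ of losses, no policy of horizon $o(\sqrt{m/k})$ improves on the worst-case exponent of fire and forget.

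The main new tool is a random partition of an arbitrary graph in which a vertex lies on a boundary with probability *inversely* proportional to its degree. It applies the partition of Calinescu, Karloff, and Rabani [12] after contracting locally crowded vertices. The contraction is controlled by the classical counting argument that relates diameter to degree [13]. Averaging over random partitions is taken from [7], and interpolating between two solutions near a frozen set also appears in [9]. The rounding step combines [14] with [15, 16].

Section II states the model. Section III derives the lower bound, and Section IV develops the algorithm. Section V combines them, and Section VI concludes.

## II. Preliminaries and Problem Statement

Fix $p\in(0,1)$ and set $a=-\ln(1-p)$. An instance has at most $m$ workers with distinct labels in $\{1,\dots,m\}$, any finite number of tasks with values $V_j>0$, and probabilities $Pk_{ij}\in[0,p]$. Its cost is

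$$
f(\mathbf x)=\sum_j f_j(\mathbf x),\qquad f_j(\mathbf x)=V_j\prod_i(1-Pk_{ij})^{x_{ij}}=V_je^{-L_j(\mathbf x)}.
$$

Worker $i$ *reaches* task $j$ if $a_{ij}>0$. Effort on other tasks has no effect and is taken to be zero. The two problems are numbered as in [5].

**Problem 0 (Integer problem)** *Minimize $f(\mathbf x)$ subject to $x_{ij}\in\{0,1\}$ and $\sum_jx_{ij}\le1$ for all $i$.* ◇

**Problem 1 (Relaxed problem)** *Minimize $f(\mathbf x)$ subject to $x_{ij}\ge0$ and $\sum_jx_{ij}\le1$ for all $i$.* ◇

Their optimal values satisfy $\mathrm{OPT}_0\ge\mathrm{OPT}_1$. Allowing idle workers changes neither value, because additional effort never raises the cost.

Two workers are *neighbors* if they reach a common task. This defines a graph $G$ in which every $\mathcal I_j$ is a clique. At time zero a set $S$ of workers is lost. The cost and optimal values of the surviving instance are written $f^S$, $\mathrm{OPT}^S_0$, and $\mathrm{OPT}^S_1$.

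**Definition 1** *A policy of horizon $r$ gives each survivor $i$ a feasible block that depends only on the original instance, on a shared random seed independent of $S$, and on $S\cap\mathrm{Ball}(i,r)$.*

A policy may thus contain any contingency plan prepared in advance, as in the supported model of [17]. Horizon is related to time through the delay model of [5].

**Assumption 1 (Bounded Delays)** *Every worker updates at least once in any $B$ consecutive time steps. An update at time $t$ produces the worker's state at time $t+1$, and the states that it reads date from time $t-B+1$ or later.* △

Call a protocol *local* if an update reads only the worker's own state, the states of its neighbors, and which of its neighbors have been lost. Initial states may depend on the instance and the seed. The workers share a clock, as in [5].

**Lemma 1** *Under some schedule satisfying Assumption 1, the output of any local protocol at time $T$ is a policy of horizon $\lceil T/B\rceil$. Conversely, under every such schedule, any policy of horizon $r$ that uses only the data of workers within $r$ hops in the graph of survivors can be evaluated by a local protocol by time $2Br$.*

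*Proof:* Let all workers update at every step, and let all delays between distinct workers be maximal. A state at time $t$ then reads neighbors' states from time $t-B$, and states at times $t\le0$ do not depend on $S$. By induction, a state at time $t$ depends only on losses within $\lceil t/B\rceil$ hops.

For the converse, let the workers forward everything they know. Information held by a worker at time $t$ is read by each surviving neighbor at an update in $[t+B-1,t+2B-2]$. It therefore advances at least one hop every $2B$ steps. ∎

**Remark 1** *The primal-dual algorithm of [5] is a local protocol even if every worker broadcasts to every other. The derivative of its regularized Lagrangian in $x_{ij}$ is $-a_{ij}f_j+\alpha x_{ij}+\mu_i$. This involves another worker's block only if both workers reach task $j$. The update of the multiplier $\mu_i$ uses only $\mu_i$ and $\mathbf x_{[i]}$. The lower bounds below therefore hold for all stepsizes, regularizations, and warm starts. They also hold for any rule, such as the arg max, by which a worker converts its own block to a feasible one.*

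**Problem 2** *For $b\in\{0,1\}$, determine*

$$
R_b(m,k,r)=\sup_{\text{instances}}\ \inf_{\text{policies}}\ \max_{|S|\le k}\ \frac{\mathbb E f^S(\mathbf x)}{\mathrm{OPT}_b^S},
$$

*where the policies have horizon $r$ and their output $\mathbf x$ is feasible for Problem $b$.* ◇

Below, $c$, $C$, and the constants in asymptotic notation are positive and depend only on $p$. The function $\psi(u)=e^{-u}-1+u$ is convex and non-negative, and $\psi(0)=0$.

**Lemma 2** *If $u\le0$, then $\psi(u)\ge u^2/2$. If $u\in\mathbb R$ and $|\xi|\le1$, then $\psi(u+\xi)\le9\psi(u)+2\xi^2$.*

*Proof:* See the appendix. ∎

## III. Derivation of Lower Bound

This section builds an instance in which a few lost workers must be replaced by many, drawn from far away. Fix integers $N\ge2$, $r\ge1$, and $1\le q\le n$.

The instance has $N$ *arms*, and arm $\nu$ consists of the tasks $(\nu,1),\dots,(\nu,r+1)$. The last task of each arm has weight $w_j=n/q$, and every other task has weight $w_j=1$. The values are $V_j=w_je^{an/w_j}$. There are three kinds of workers.

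- There are $n$ *hub* workers, with strength $a$ on $(\nu,1)$ for every $\nu$.
- For each $\nu$ and each $t\in\{1,\dots,r\}$, there are $n$ *relay* workers that reach $(\nu,t)$ and $(\nu,t+1)$. Their strength on either task $j$ is $a/w_j$.
- For each $\nu$, there are $q$ *guards*, with strength $a$ on $(\nu,r+1)$.

All other strengths are zero. There are $n+N(nr+q)$ workers, and every guard is $r+1$ hops from every hub worker.

**Theorem 1** *Let $q\le k$ and $n+N(nr+q)\le m$, and set $\tau=(1/q+r/n)^{-1}$. Then, for $b\in\{0,1\}$,*

$$
R_b(m,k,r)\ge\frac1Ne^{a\tau(1-1/N)}+\Big(1-\frac1N\Big)e^{-a\tau/N}.\tag{1}
$$

*If $N=2$, the right-hand side equals $\cosh(a\tau/2)$, and in addition*

$$
R_0(m,k,r)\ge1+\frac{a^2\tau}{16}.\tag{2}
$$

*Proof:* Write $\Delta_j=L_j(\mathbf x)-an/w_j$, so that $f_j=w_je^{-\Delta_j}$. Each arm has total weight $W=r+n/q=n/\tau$. Let $S_\nu$ be the set of guards of arm $\nu$.

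Suppose that $S_\nu$ is lost. Send the hub workers to $(\nu,1)$, the relays of arm $\nu$ to their outer tasks, and all other relays to their inner tasks. Let the surviving guards engage in their tasks. This integer assignment has $\Delta_j=0$ for all $j$, and thus

$$
\mathrm{OPT}_b^{S_\nu}\le NW.\tag{3}
$$

Now fix a policy of horizon $r$. For each seed, the hub workers act identically under $S_1,\dots,S_N$. Hence there is an arm $\nu$ such that their total effort $y$ on $(\nu,1)$ satisfies $\mathbb Ey\le n/N$. Let $S_\nu$ be lost, and put $u=a(n-y)$. Then $u\ge0$ and $\mathbb Eu\ge an(1-1/N)$.

A unit of effort by a hub or relay worker on task $j$ adds $a$ to $w_jL_j$. The guards of an intact arm add at most $an$. Therefore

$$
\sum_{j\in\text{arm }\nu}w_j\Delta_j\le a(nr+y)-an(r+1)=-u,\qquad \sum_{j\notin\text{arm }\nu}w_j\Delta_j\le u.\tag{4}
$$

Jensen's inequality, applied to each of these two groups of tasks, gives

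$$
f^{S_\nu}(\mathbf x)\ge We^{u/W}+(N-1)We^{-u/((N-1)W)}.
$$

The right-hand side is convex and nondecreasing in $u\ge0$. Taking expectations and using Eq. (3) proves Eq. (1).

For Eq. (2), let $N=2$ and let $\mathbf x$ be integer. Equation (4) gives $\sum_jw_j\Delta_j\le0$, and so

$$
f^{S_\nu}(\mathbf x)-2W=\sum_jw_j\big(\psi(\Delta_j)-\Delta_j\big)\ge\sum_{j\in\text{arm }\nu}w_j\psi(\Delta_j).
$$

The first $r$ tasks of the arm have $\Delta_j\in a\mathbb Z$, so Lemma 2 gives $\psi(\Delta_j)\ge-a\Delta_j/2$. For the last task, Lemma 2 and $(\Delta_j+a/2)^2\ge0$ give $\psi(\Delta_j)\ge-a\Delta_j/2-a^2/8$. Both inequalities are trivial when $\Delta_j\ge0$. Summing them and using Eq. (4),

$$
\mathbb Ef^{S_\nu}(\mathbf x)-2W\ge\frac a2\,\mathbb Eu-\frac{a^2n}{8q}\ge\frac{a^2n}{8}.
$$

Dividing by $2W$ and using Eq. (3) completes the proof. ∎

For $r\le m/(3N)$, the choice $n=\lfloor m/(3Nr)\rfloor$ and $q=\min\{k,n\}$ is admissible in Theorem 1. It has $n\ge m/(6Nr)$, and therefore

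$$
\frac1\tau\le\frac1k+\frac{r+1}n\le\frac1k+\frac{12N}{\sigma}.\tag{5}
$$

**Remark 2** *Unequal values are not essential. If $p\ge1-1/e$, then $an-aq-\ln(n/q)\in[0,an]$. Give the last task of each arm $n$ further workers with this total strength, which reach no other task and are not lost. All values can then be taken equal, and the proof applies with $Nn$ additional workers.*

## IV. Decentralized Re-Planning

This section shows that the lower bound is attained up to constants. From here through Theorem 2, $G$, $f$, $\mathcal I_j$, and $\mathrm{OPT}_b$ refer to the surviving instance. A quantity held by a worker is *$r$-local* if it depends only on $m$, $p$, the seed, and the data of the workers within $r$ hops. A worker's data are its label, the tasks it reaches, and their strengths and values. No advance knowledge of the instance is needed.

### A. A Random Partition Adapted to Degrees

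Fix an integer scale $s\ge1$, and let $d_v=|\mathrm{Ball}(v,1)|$. Call a worker $v$ *crowded* if

$$
d_v>\frac{12\,|\mathrm{Ball}(v,3s)|}{s}.
$$

Give an edge *length* 0 if it has a crowded endpoint, and length 1 otherwise. Let $\mathrm{Ball}'(v,h)$ be the set of workers joined to $v$ by a walk of length at most $h$. The next lemma shows that this contraction shrinks long distances by at most a constant factor.

**Lemma 3** *A walk that starts at $v$, stays in $\mathrm{Ball}(v,s)$, and ends $s$ hops from $v$ has length greater than $s/2$. Consequently, a walk of length at most $5s$ stays fewer than $10s$ hops from its start.*

*Proof:* Divide $\mathrm{Ball}(v,s)$ into layers $0,\dots,s$ by hop distance from $v$. Mark each layer that contains a crowded vertex of the walk, and let $M$ be the number of marked layers.

If $M\ge1$, choose at least $M/3$ marked layers whose indices are congruent modulo 3, and one crowded vertex $u$ in each. The sets $\mathrm{Ball}(u,1)$ are pairwise disjoint subsets of $\mathrm{Ball}(v,s+1)$. That ball is in turn contained in each $\mathrm{Ball}(u,3s)$. Hence

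$$
|\mathrm{Ball}(v,s+1)|\ge\sum_ud_u>\frac M3\cdot\frac{12\,|\mathrm{Ball}(v,s+1)|}s,
$$

so $M<s/4$.

For each $t\in\{1,\dots,s\}$, the walk has an edge from layer $t-1$ to layer $t$. This edge has length 1 unless one of the two layers is marked. The walk therefore has length at least $s-2M>s/2$.

For the second claim, cut the walk whenever it first gets $s$ hops from the previous cut, taking its start as the first cut. There are at most nine complete pieces, and the remainder stays fewer than $s$ hops from the last cut. ∎

From the seed, draw a uniformly random ordering of the labels and an independent radius $\varrho$ uniform on $\{4s+1,\dots,5s\}$. The *center* of $v$ is the first worker of $\mathrm{Ball}'(v,\varrho)$ in this ordering. The *frozen set* $F$ consists of the workers that have a neighbor with a different center. The connected components of $G-F$ are called *cells*.

By Lemma 3, centers are $13s$-local, and membership in $F$ is $(13s+1)$-local. The workers of a cell share a center, so they are at most $20s-2$ hops apart. It follows that a worker's cell, together with the neighbors of that cell and the data of all these workers, is $33s$-local.

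**Lemma 4** *The frozen set has the following properties.*

*(i) Every worker $v$ satisfies $\mathbb P(v\in F)\le 24m/(s^2d_v)$.*

*(ii) For each $\eta\in(0,1]$, there are numbers $\phi_v\in[0,1]$, determined by $G$ and $F$, such that $\phi=1$ on $F$ and every clique $Q$ satisfies*

$$
|\phi_u-\phi_v|\le\frac{\eta}{|Q|}\ \text{ for all }u,v\in Q,\qquad\mathbb P(\phi\not\equiv0\text{ on }Q)\le\frac{72m}{\eta s^2}.
$$

*Proof:* Put $\beta_v=|\mathrm{Ball}(v,4s)|$. It is first shown that, for every integer $h\ge0$,

$$
\mathbb P\big(\text{the center is not constant on }\mathrm{Ball}'(v,h)\big)\le\frac{2hm}{s\beta_v}.\tag{6}
$$

Every $u\in\mathrm{Ball}'(v,h)$ satisfies

$$
\mathrm{Ball}'(v,\varrho-h)\subseteq\mathrm{Ball}'(u,\varrho)\subseteq\mathrm{Ball}'(v,\varrho+h).
$$

The center is therefore constant unless the first worker of the largest of these sets lies outside the smallest. The largest set has at least $\beta_v$ elements. Given $\varrho$, this event thus has probability at most $|\mathrm{Ball}'(v,\varrho+h)\setminus\mathrm{Ball}'(v,\varrho-h)|/\beta_v$. Each worker belongs to this difference for at most $2h$ of the $s$ values of $\varrho$. Averaging over $\varrho$ gives Eq. (6).

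(i) A crowded worker is at distance zero from all its neighbors. It shares their center and is never frozen. Any other worker has $\beta_v\ge sd_v/12$, and Eq. (6) with $h=1$ gives the claim.

(ii) Define the *toll* of an edge $\{u,u'\}$ to be its length divided by $\max\{d_u,d_{u'}\}$. Let $\theta_v$ be the least toll of a walk from $v$ to $F$, with $\theta_v=\infty$ if there is none. Set $\phi_v=\max\{0,1-\eta\theta_v\}$. Every edge inside $Q$ has toll at most $1/|Q|$, which proves the first inequality.

For the second, assume that $72m<\eta s^2$, since otherwise there is nothing to prove. Fix $v\in Q$ and set

$$
h=\Big\lfloor\frac{36\beta_v}{\eta s}\Big\rfloor<\frac s2.
$$

Suppose that $\phi_u>0$ for some $u\in Q$. Walk from $v$ to $u$, then to $F$ at least toll, and then, if necessary, across one more edge. This gives a walk of toll less than $2+1/\eta\le3/\eta$ that ends at a worker whose center differs from that of $v$.

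Consider an edge of length 1 inside $\mathrm{Ball}(v,s)$. Neither endpoint $z$ is crowded, so $d_z\le12|\mathrm{Ball}(z,3s)|/s\le12\beta_v/s$. The edge therefore has toll at least $s/(12\beta_v)$. Consequently, every initial segment of the walk that lies in $\mathrm{Ball}(v,s)$ has length at most $h$.

By Lemma 3, the walk never gets $s$ hops from $v$, and so the entire walk has length at most $h$. The center is then not constant on $\mathrm{Ball}'(v,h)$. By Eq. (6), this has probability at most $72m/(\eta s^2)$. ∎

### B. Statement of Algorithm

Each $\mathcal I_j$ is a clique and hence meets at most one cell. For a cell $K$, let $J_K$ be the set of tasks $j$ for which $\mathcal I_j$ meets $K$. Ties in all minimizations are broken by a fixed rule, so the members of a cell obtain the same answer.

**Algorithm A** Decentralized Re-Planning

*Average$(s)$:* For every outcome of the partition at scale $s$, each cell $K$ finds a relaxed assignment $\mathbf y^K$ of all workers in $\bigcup_{j\in J_K}\mathcal I_j$, including the frozen ones, that minimizes $\sum_{j\in J_K}f_j$. Set $\mathbf z_{[i]}=\mathbf y^K_{[i]}$ for $i\in K$, and $\mathbf z_{[i]}=\mathbf 0$ for $i\in F$. Worker $i$ outputs $\mathbb E\,\mathbf z_{[i]}$.

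*Round$(s)$:* Convert the current assignment to an integer one by the procedure of Lemma 7 below.

*Improve$(s)$:* Draw a fresh partition at scale $s$. Frozen workers keep their blocks. Each cell $K$ minimizes $\sum_{j\in J_K}f_j$ over its own blocks, subject to the constraints of the problem being solved.

For Problem 0, run Average$(s)$, Round$(s)$, and Improve$(s)$. For Problem 1, run Average$(s_0)$ and then Improve$(2s_0)$, Improve$(4s_0)$, and so on. The scales are chosen in Section IV.F.

### C. Accuracy of Averaging

**Lemma 5** *The output $\bar{\mathbf x}$ of Average$(s)$ is deterministic, $33s$-local, and feasible for Problem 1. It satisfies $f(\bar{\mathbf x})\le e^{24am/s^2}\,\mathrm{OPT}_1$.*

*Proof:* Each $\mathbf z$ is feasible and $33s$-local, and both properties pass to the expectation.

Let $\mathbf x^*$ solve Problem 1. Set $\Lambda_j=L_j(\mathbf y^K)$ if $j\in J_K$, and set $\Lambda_j=L_j(\mathbf x^*)$ if $\mathcal I_j\subseteq F$. The restriction of $\mathbf x^*$ is feasible in each cell's minimization, and the sets $J_K$ are disjoint. Therefore $\sum_jV_je^{-\Lambda_j}\le\mathrm{OPT}_1$.

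In both cases $L_j(\mathbf z)\ge\Lambda_j-a|\mathcal I_j\cap F|$. Every $v\in\mathcal I_j$ has $d_v\ge|\mathcal I_j|$, so Lemma 4(i) gives $\mathbb E|\mathcal I_j\cap F|\le24m/s^2$. By linearity of $L_j$ and Jensen's inequality,

$$
f(\bar{\mathbf x})\le e^{24am/s^2}\sum_jV_je^{-\mathbb E\Lambda_j}\le e^{24am/s^2}\,\mathbb E\sum_jV_je^{-\Lambda_j}\le e^{24am/s^2}\,\mathrm{OPT}_1.\qquad∎
$$

### D. Accuracy of Rounding

The following lemma is the rounding of Shmoys and Tardos [14], in the form needed here.

**Lemma 6** *For every relaxed assignment $\mathbf x$ of a set of workers, there is an integer assignment $\mathbf X$ that agrees with $\mathbf x$ on all its integer entries and satisfies $L_j(\mathbf X)\ge L_j(\mathbf x)-a$ for all $j$.*

*Proof:* See the appendix. ∎

To apply it locally, one published result is used: the ball carving of Chang and Ghaffari [16, Theorem 2.2], which builds on [15]. Let $\delta\in(0,1)$, and let the vertices of a graph have distinct labels in $\{1,\dots,m\}$, where $m\ge2$. Then a deterministic distributed algorithm with $O(\delta^{-2}\log^7m)$ rounds removes at most a fraction $\delta$ of the vertices so that every remaining component has diameter $O(\delta^{-1}\log^3m)$.

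**Lemma 7** *A relaxed assignment $\mathbf x$ can be converted deterministically, using $O(s)$ further hops, to an integer assignment $\mathbf X$ with $L_j(\mathbf X)\ge L_j(\mathbf x)-a\max\{10,m/s^2\}$ for all $j$.*

*Proof:* The case $m=1$ is immediate from Lemma 6, so let $m\ge2$.

Suppose first that $s\le m^{1/4}$. Discard all effort on tasks with $\sum_ix_{ij}<\sqrt m$. Each such task loses less than $a\sqrt m$, and at most $\sqrt m$ tasks remain. Group the workers by the first remaining task on which they spend effort, and leave the others idle. There are at most $\sqrt m$ groups, and each is a clique. Apply Lemma 6 to each group separately. This uses two hops, and every remaining task loses at most $a\sqrt m$. The claim follows because $\sqrt m\le m/s^2$.

Suppose next that $s>m^{1/4}$. Apply ball carving with $\delta=m^{-1/9}$, and make each remaining component a group. Repeat on the subgraph induced by the removed workers. After ten passes at most $m\delta^{10}<1$ workers are left. The clique $\mathcal I_j$ meets at most one group from each pass. Applying Lemma 6 to each group therefore costs each task at most $10a$. The number of hops is $O(m^{2/9}\log^7m)=O(m^{1/4})=O(s)$. ∎

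### E. Accuracy of Improvement

**Lemma 8** *Let $\mathbf x^+$ be the result of applying Improve$(s)$ to a feasible $\mathbf x$. This uses at most $33s$ further hops, and $f(\mathbf x^+)\le f(\mathbf x)$. For Problem 0,*

$$
\mathbb Ef(\mathbf x^+)-\mathrm{OPT}_0\le\frac{72e^{2a}m}{s^2}\big(f(\mathbf x)+\mathrm{OPT}_0\big).\tag{7}
$$

*For Problem 1 and any $0<\eta\le\min\{1,1/a\}$,*

$$
\mathbb Ef(\mathbf x^+)-\mathrm{OPT}_1\le\frac{72m}{\eta s^2}\Big(9\big(f(\mathbf x)-\mathrm{OPT}_1\big)+2a^2\eta^2\,\mathrm{OPT}_1\Big).\tag{8}
$$

*Proof:* Locality follows from Section IV.A. No task is reached from two cells, so $\mathbf x^+$ minimizes $f$ among all feasible assignments that agree with $\mathbf x$ on $F$. In particular $f(\mathbf x^+)\le f(\mathbf x)$. For the two bounds, it suffices to exhibit one good assignment of this kind, which the workers need not be able to compute.

Let $\mathbf x^*$ solve the problem in question, and take $\phi$ from Lemma 4(ii). Define

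$$
\mathbf z_{[i]}=\phi_i\mathbf x_{[i]}+(1-\phi_i)\mathbf x^*_{[i]}.
$$

This is a relaxed assignment that agrees with $\mathbf x$ on $F$. Call task $j$ *touched* if $\phi\not\equiv0$ on $\mathcal I_j$, an event of probability at most $72m/(\eta s^2)$. On an untouched task, all entries of $\mathbf z$ equal those of $\mathbf x^*$.

Put $\Delta_j=L_j(\mathbf x)-L_j(\mathbf x^*)$. For a touched task, choose any $v\in\mathcal I_j$. Then

$$
L_j(\mathbf z)-L_j(\mathbf x^*)=\phi_v\Delta_j+\xi_j,\qquad\xi_j=\sum_{i\in\mathcal I_j}(\phi_i-\phi_v)a_{ij}(x_{ij}-x^*_{ij}),\tag{9}
$$

and Lemma 4(ii) gives $|\xi_j|\le a\eta$.

*Problem 0.* Take $\eta=1$, and round $\mathbf z$ to $\mathbf Z$ by Lemma 6. Integer entries are preserved, so $\mathbf Z$ agrees with $\mathbf x$ on $F$ and with $\mathbf x^*$ on untouched tasks. On a touched task, Eq. (9) gives

$$
L_j(\mathbf Z)\ge\min\{L_j(\mathbf x),L_j(\mathbf x^*)\}-2a,
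$$

and hence $f_j(\mathbf Z)\le e^{2a}\big(f_j(\mathbf x)+f_j(\mathbf x^*)\big)$. Summing over the tasks and taking expectations proves Eq. (7).

*Problem 1.* Put $w_j=f_j(\mathbf x^*)$ and $g_i=\sum_jw_ja_{ij}(x^*_{ij}-x_{ij})$. The number $g_i$ is the derivative of $f$ at $\mathbf x^*$ in the feasible direction that moves block $i$ toward $\mathbf x_{[i]}$. Thus $g_i\ge0$. The definition of $\psi$ gives

$$
f(\mathbf x)-\mathrm{OPT}_1=\sum_jw_j\psi(\Delta_j)+\sum_ig_i,\tag{10}
$$

and, in the same way,

$$
f(\mathbf z)-\mathrm{OPT}_1=\sum_{j\text{ touched}}w_j\psi\big(L_j(\mathbf z)-L_j(\mathbf x^*)\big)+\sum_i\phi_ig_i.
$$

Convexity gives $\psi(\phi_v\Delta_j)\le\psi(\Delta_j)$. By Eq. (9) and Lemma 2, the term of a touched task is then at most $w_j\big(9\psi(\Delta_j)+2a^2\eta^2\big)$. A single worker is a clique, so $\mathbb E\phi_i\le72m/(\eta s^2)$. Taking expectations, and using Eq. (10) and $\sum_jw_j=\mathrm{OPT}_1$, proves Eq. (8). ∎

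### F. Overall Accuracy

**Theorem 2** *For every $r\ge1$, there are $r$-local algorithms for Problems 0 and 1 whose outputs satisfy, respectively,*

$$
\mathbb Ef(\mathbf x)\le e^{C\sigma}\,\mathrm{OPT}_0\qquad\text{and}\qquad\mathbb Ef(\mathbf x)\le e^{C\min\{\sigma,\sigma^2\}}\,\mathrm{OPT}_1.
$$

*Proof:* All loads lie in $[0,am]$, so every assignment has ratio at most $e^{am}$. This is at most $e^{C\sigma}$ whenever $r$ is below a fixed absolute constant.

*Problem 0.* By Lemmas 5, 7, and 8, the three steps at scale $s$ use at most $C_0s$ hops, for an absolute constant $C_0$. For $r\ge C_0$, take $s=\lfloor r/C_0\rfloor$, so that $m/s^2\le4C_0^2\sigma$. Since $\mathrm{OPT}_1\le\mathrm{OPT}_0$, the ratio after rounding is at most $\exp\big(a(10+25m/s^2)\big)$.

If $s^2\le m$, this is at most $\exp(35am/s^2)$, and Improve does not increase it. If $s^2>m$, it is at most $e^{35a}$, and Eq. (7) bounds the final ratio by $1+72e^{2a}(e^{35a}+1)m/s^2$. Both bounds are at most $e^{C\sigma}$.

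*Problem 1.* For $r\ge33$, Lemma 5 with $s=\lfloor r/33\rfloor$ gives the ratio $e^{C\sigma}$, so this ratio is available for all $r$. To obtain $e^{C\sigma^2}$, set

$$
\eta_0=\min\{1,1/a\},\quad s_0=\big\lceil144\sqrt{m/\eta_0}\,\big\rceil,\quad\eta_t=4^{-t}\eta_0,\quad s_t=2^ts_0.
$$

If $r<66s_0$, then $\sigma\ge c$, and the previous bound suffices. Otherwise run Average$(s_0)$, followed by Improve$(s_1)$ through Improve$(s_t)$. Let $\epsilon_t$ be the expected relative error of the result.

Lemma 5 gives $\epsilon_0\le1$. Each partition is independent of the earlier ones, and $72m/(\eta_ts_t^2)\le1/288$. Equation (8) with $\eta=\eta_t$ therefore gives

$$
\epsilon_t\le\frac{\epsilon_{t-1}}{32}+\frac{16^{-t}}{144}.
$$

By induction, $\epsilon_t\le16^{-t}$. The number of hops is at most $33(s_0+\dots+s_t)\le66s_t$. For the largest $t$ with $66s_t\le r$,

$$
\epsilon_t\le(132s_0/r)^4\le C\sigma^2.\qquad∎
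$$

## V. Optimal Re-Planning Time

Theorems 1 and 2 now determine the logarithms of the ratios in Problem 2 up to constant factors.

**Theorem 3** *Fix $p\in(0,1)$. For all integers $k\ge1$ and $1\le r\le m/6$,*

$$
\ln R_0(m,k,r)=\Theta\Big(\min\Big\{k,\frac m{r^2}\Big\}\Big),\qquad\ln R_1(m,k,r)=\Theta\Big(\min\Big\{k,\frac m{r^2},\frac{m^2}{r^4}\Big\}\Big).
$$

*Moreover, if $k\to\infty$ and $kr^2/m\to0$, then $R_b(m,k,r)=(1-p)^{-(1-o(1))k}$ for $b\in\{0,1\}$.*

*Proof:* Consider fire and forget, in which the survivors keep their blocks from an optimum of the original instance. Each load drops by at most $ak$, and losing workers cannot lower the optimal value. Hence

$$
R_b\le e^{ak}=(1-p)^{-k}.\tag{11}
$$

The $r$-hop ball around $i$ in the graph of survivors is determined by the original instance and the losses within $r$ hops of $i$. An $r$-local algorithm is therefore a policy of horizon $r$. Theorem 2 and Eq. (11) give the upper bounds.

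For the lower bounds, take $N=2$ in Eq. (5), so that $\tau\ge\min\{k,\sigma\}/25$. Equation (1) gives

$$
\ln R_b\ge\ln\cosh(a\tau/2)\ge c\min\{\tau,\tau^2\}.
$$

Because $k^2\ge k$, this proves the claim for $R_1$. It also gives $\ln R_0\ge c\tau$ when $\tau\ge1$, and Eq. (2) gives the same when $\tau<1$.

For the last statement, take $N=\lfloor\min\{k,\sqrt{\sigma/k}\}\rfloor$. Then $N\to\infty$, $\ln N=o(k)$, and $Nk/\sigma\to0$. Eventually $3Nr\le3\sqrt{m/k}\le m$, so Eq. (5) applies and gives $\tau\ge(1-o(1))k$. By Eq. (1),

$$
\ln R_b\ge a\tau(1-1/N)-\ln N\ge(1-o(1))ak,
$$

which matches Eq. (11). ∎

**Corollary 1** *Fix $p\in(0,1)$, and let Assumption 1 hold. There is an $\bar\epsilon>0$, depending only on $p$, such that the following holds for all $m\ge6$, $k\ge1$, and $0<\epsilon\le\bar\epsilon$. The least time by which a local protocol can guarantee expected relative error at most $\epsilon$, for all instances, schedules, and losses of at most $k$ workers, is*

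$$
\Theta\big(B\min\{m,\sqrt m\,\epsilon^{-1/2}\}\big)\ \text{ for Problem 0},\qquad\Theta\big(B\min\{m,\sqrt m\,\epsilon^{-1/4}\}\big)\ \text{ for Problem 1}.
$$

*Proof:* With horizon $m$, each connected component can solve its own problem exactly. Together with Theorem 2 and Lemma 1, this gives the upper bounds.

Conversely, let $c$ be the lower constant in Theorem 3, and take $\bar\epsilon<c$. Suppose that the guarantee holds at time $T$. By Lemma 1, $\ln R_b\le\epsilon$ at horizon $r=\max\{1,\lceil T/B\rceil\}$. Then either $r>m/6$, or Theorem 3 forces $\sigma\le\epsilon/c$ for Problem 0 and $\sigma^2\le\epsilon/c$ for Problem 1. In each case $r\ge2$, so $T\ge Br/2$, and the lower bounds follow. ∎

**Remark 3** *For $r\ge\sqrt m$ in the range of Theorem 3, the best relative error for the relaxed problem has the order of the square of that for the integer problem. The proof of Eq. (2) shows why. A fractional shortfall can be spread thinly along an arm at second-order cost, whereas an integer shortfall is paid for one whole worker at a time. A convergence rate for the relaxation therefore need not carry over to the assignments that are executed.*

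## VI. Conclusion

This paper determined the worst-case trade-off between communication and accuracy in decentralized WTA, for success probabilities bounded away from one and communication between workers that share a task. Reaching a small constant relative error takes time of order $B\sqrt m$, whether one worker is lost or many. No choice of parameters in the primal-dual algorithm of [5], and no other local protocol, can improve this order.

The lower bound relies on workers that reach only some of the tasks. It does not restrict general protocols that can use all-to-all messages. The upper bound has large constants, forwards entire neighborhoods, and solves subproblems exactly. It remains open whether a first-order method with short messages can attain the same rate for the relaxed problem.

## Appendix

*Proof of Lemma 2:* Taylor's formula gives $\psi(u)=u^2\int_0^1(1-t)e^{-tu}\,dt$. The integral is decreasing in $u$, and it equals $e-2$, $1/2$, and $1/e$ at $u=-1$, $0$, and $1$. This proves the first claim. It also gives $\psi(\xi)\le\xi^2$ for $|\xi|\le1$, and $\psi(u)\ge u^2/e$ for $u\le1$. For $u\ge1$, convexity gives $\psi(u)\ge u/e$. Hence $\min\{u^2,|u|\}\le e\,\psi(u)$ for all $u$.

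Direct expansion shows that

$$
\psi(u+\xi)=e^{-\xi}\psi(u)+\psi(\xi)+u(1-e^{-\xi}).
$$

For $|\xi|\le1$, the last term is at most $2|u\xi|\le2\min\{u^2,|u|\}+\xi^2$. Therefore $\psi(u+\xi)\le3e\,\psi(u)+2\xi^2$, and $3e<9$. ∎

*Proof of Lemma 6:* Workers with an entry equal to 1 keep their blocks and are set aside. For each task, list the other workers that spend positive effort on it, in order of nonincreasing strength. Pour their efforts, in this order, into consecutive slots of capacity 1, splitting an effort between two slots when needed. Only the last slot of a task can be partly filled.

Join each full slot to the workers that contribute to it. A full slot holds effort 1, and a worker supplies effort at most 1 in total. Hall's condition therefore holds, and some matching covers all full slots. Assign each matched worker to the task of its slot, and leave the rest idle. All integer entries of $\mathbf x$ are preserved.

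The worker matched to a slot is at least as strong as every worker in the next slot of the same task. Its strength is thus at least the load carried by that next slot. Only the load of the first slot is left uncompensated, and that load is at most $a$. ∎
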